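# The Statistical Cost of Contagion through Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players face a sequence of finite games, indexed by a $d$-dimensional state drawn independently from a positive continuous density. They estimate payoffs by averaging past cases, with nonnegative weights that may depend in any way on states and dates. We determine how accurate such estimates can be if they are to select equilibria by contagion. Let $r(t)$ be a nonincreasing, attainable rate for the worst-case error in estimating a Lipschitz function. If $\sum_t r(t)^{d+3}$ converges, selection fails under every rule with this error: with high probability, a strict equilibrium long played on an open set of games persists forever on any given compact subset. If the series diverges, a kernel rule with this error almost surely selects an equilibrium on each connected open set of games in which it is risk dominant and which meets its dominance region. The best power rate compatible with selection is therefore $t^{-1/(d+3)}$, against the optimal $t^{-1/(d+2)}$: contagion costs one dimension. Without noise, the same loss applies to arbitrary learning rules when accuracy is measured by the ability to separate nearby games.

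Keywords: Similarity, learning, contagion, equilibrium selection, global games, nonparametric estimation.

## 1 Introduction

A player who never meets the same game twice must learn from games that resemble the current one. Steiner and Stewart (2007, 2008) show that this can resolve the multiplicity of equilibria. An action learned where it is dominant is carried over to similar games, and from these to others, until it prevails in games far from where it began. They also observe that their players behave like econometricians using a kernel estimator, and that the selection survives as the bandwidth of the kernel tends to zero. This suggests that equilibrium selection may be a by-product of sound statistical practice.

Their bandwidth, however, is fixed while the players learn, and shrinks only after time has gone to infinity. A statistician narrows her bandwidth as data accumulate. She may also discard old cases, or use nearest neighbors instead of a kernel. We ask how well players can learn, by any such method, and still have their equilibrium selected for them.

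Our main result is an exact answer. Suppose that games are indexed by a state in $\mathbb R^d$, and that players average past payoffs with nonnegative weights depending only on states and dates. Measure a weighting rule by the order $r(t)$ of its worst-case error in estimating a Lipschitz function from $t$ noisy observations. Among attainable nonincreasing rates, contagion is compatible with the rate $r$ precisely when
$$\sum_t r(t)^{d+3}=\infty .$$
When the series diverges, a kernel rule with limited memory attains the rate. From any initial history, it selects a risk-dominant equilibrium on each connected open set of games that links it to a dominance region. When the series converges, every rule attaining the rate leaves long-established strict equilibria in place. The second conclusion holds for all finite two-player games and does not use strategic complementarities.

The optimal rate of estimation is $t^{-1/(d+2)}$, for which the series converges. The critical power, $t^{-1/(d+3)}$, is the optimal rate for a problem with one more dimension.

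The reason is that accuracy limits the speed at which behavior can travel. Low bias requires a player to rely on cases within a distance of order $r$. Low variance requires her to use on the order of $r^{-2}$ of them, and it takes on the order of $r^{-d-2}$ periods for that many to arrive. A new action can therefore advance by only about $r^{d+3}$ per period.

Three further results follow. First, a single player who learns at the optimal rate blocks contagion against any opponent whose error falls like a power of $t$. When contagion does occur between kernel learners and one bandwidth is negligible relative to the other, the payoffs of the player with the wider bandwidth decide the selection. Second, adding private noise of size $\sigma$, as in global games, does little for rate-optimal players: an old convention survives for at least $e^{c/\sigma}$ times its age. Third, without noise, a loss of one dimension applies to all learning rules, whether or not they take averages, if accuracy is measured by resolution.

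Section 2 illustrates the trade-off. Section 3 sets out the model and proves the main theorem, and Section 4 contains the further results. Section 5 discusses earlier work.

## 2 Example

The calculations in this section are heuristic and are not used in the proofs. Consider the investment game of Steiner and Stewart (2007) in Table 1, with $\theta$ uniform on $(-1,2)$. For $\theta\in(0,1)$ both $(I,I)$ and $(NI,NI)$ are strict equilibria, and the first is risk dominant when $\theta>1/2$.

| | $I$ | $NI$ |
|---|---|---|
| $I$ | $\theta,\ \theta$ | $\theta-1,\ 0$ |
| $NI$ | $0,\ \theta-1$ | $0,\ 0$ |

*Table 1: The investment game.*

Let each player average over those of the last $m$ periods in which the state was within $\tau$ of the current one. Suppose that both invest above a threshold $k\in(1/2,3/4)$, which is falling at speed $v$. At the threshold, the opponent invested in a share $\frac12-\frac{vm}{4\tau}$ of the relevant cases. Indifference requires this share to equal $1-k$, so
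$$v=4\left(k-\tfrac12\right)\frac{\tau}{m}.$$
If $\tau$ and $m$ change over time, the threshold should reach $1/2$ exactly when $\sum_t\tau(t)/m(t)=\infty$.

The estimate has bias of order $\tau$ and variance of order $1/(m\tau)$. An error of order $r$ therefore forces $\tau/m=\tau^2/(m\tau)$ to be at most of order $r^4$. Table 2 lists four rules, whose outcomes are established in Corollary 4.1.

| Bandwidth | Memory | Error | Outcome determined by |
|---|---|---|---|
| $1/\log t$ | all periods | $1/\log t$ | risk dominance |
| $t^{-1/4}$ | $t^{3/4}$ | $t^{-1/4}$ | risk dominance |
| $t^{-1/4}$ | all periods | $t^{-1/4}$ | history |
| $t^{-1/3}$ | all periods | $t^{-1/3}$ (optimal) | history |

*Table 2: Accuracy and selection when $d=1$.*

## 3 The Learning Model

There are two players $i=1,2$, with finite action sets $A_i$. We write $j$ for the opponent of $i$. Payoffs $u_i(a_i,a_j,\theta)$ depend on a state $\theta$ in an open set $\Theta\subseteq\mathbb R^d$.

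In period $t$, player $i$ observes a signal $x_{it}=\theta_t+\sigma\epsilon_{it}$ and chooses an action $a_{it}$. As in Steiner and Stewart (2007), she then learns what each of her actions would have earned. We allow this observation to be noisy:
$$y_{it}(a_i)=u_i(a_i,a_{jt},\theta_t)+\zeta_{it}(a_i).$$
The following assumptions are maintained.

**A1.** Payoffs are continuous in $\theta$ and bounded in absolute value by $V$.

**A2.** The states are i.i.d., with a density $\phi$ that is continuous and positive on $\Theta$ and bounded by $\bar\phi$.

**A3.** The pairs $(\epsilon_{1t},\epsilon_{2t})$ are i.i.d. and independent of the states, with $|\epsilon_{it}|\le1$.

**A4.** The shocks $\zeta_{it}(a_i)\in[-1,1]$ have mean zero and are independent across periods and of all states and signals. They may be identically zero.

Except in Proposition 3.1 and Section 4.3, we take $\sigma=0$, so that both players observe the state.

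A *similarity rule* for player $i$ specifies weights $w_i(t,s)\ge0$ with $\sum_{s<t}w_i(t,s)=1$. Each weight is an arbitrary measurable function of $x_{i1},\dots,x_{it}$. Play is arbitrary during an *initial phase* of $T\ge1$ periods. In each period $t>T$, player $i$ chooses an action maximizing
$$\sum_{s<t}w_i(t,s)\,y_{is}(a_i),$$
with ties broken arbitrarily.

To measure accuracy, let
$$b_i(t)=\sum_{s<t}w_i(t,s)\,|x_{is}-x_{it}|,\qquad v_i(t)=\sum_{s<t}w_i(t,s)^2,\qquad \operatorname{err}_i(t)=\sqrt{b_i(t)^2+v_i(t)}.$$
Suppose that the weights were used to estimate a 1-Lipschitz function at $x_{it}$, from its values at past signals plus independent errors of mean zero and variance one. Given the signals, the variance would be $v_i(t)$. The largest possible bias would be $b_i(t)$, attained by the function $|x-x_{it}|$. Thus $\operatorname{err}_i(t)$ is exactly the worst-case root mean squared error.

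A rule has *error $O(r)$* if for every compact $D\subset\Theta$ there is a constant $C$ such that, almost surely, $\operatorname{err}_i(t)\le Cr(t)$ for all large $t$ with $\theta_t\in D$. A *rate* is a positive nonincreasing sequence $r$ with
$$\inf_t\, t\,r(t)^{d+2}>0. \tag{1}$$
Condition (1) is the classical bound of Stone (1980), and excludes only errors that no rule attains. Indeed, $\operatorname{err}_i(t)\le Cr$ requires at least $(2Cr)^{-2}$ past signals within $2Cr$ of the current one, and this event has probability $O(tr^{d+2})$.

Payoff shocks enter the analysis only through the following fact. Suppose that almost surely $v_i(t)\le1/n(t)$ for all large $t$ with $\theta_t\in D$, where $n$ is deterministic and $n(t)/\log t\to\infty$. Then, almost surely along these periods,
$$\sum_{s<t}w_i(t,s)\,\zeta_{is}(a_i)\longrightarrow0\quad\text{for every }a_i. \tag{2}$$
To see this, condition on the states and signals. By Hoeffding's inequality, the sum exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-\varepsilon^2/(2v_i(t)))$, and the Borel–Cantelli lemma applies.

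Our positive results use a particular class of rules. Fix a bounded probability density $g$ on $\mathbb R^d$ that depends only on $|\xi|$, is positive for $|\xi|<1$, and vanishes elsewhere. Let $G$ be the distribution function of one coordinate under $g$. It is continuous, strictly increasing on $[-1,1]$, and satisfies $G^{-1}(1-p)=-G^{-1}(p)$.

A *kernel rule* has a bandwidth $\tau(t)>0$ and an integer memory $1\le m(t)\le t-1$. Its weights are proportional to $g(\xi_{ts})$, where $\xi_{ts}=(\theta_s-\theta_t)/\tau(t)$, on the *window* $t-m(t)\le s<t$, and are zero outside it. If all these numbers vanish, the nearest past state receives weight one. We require that, from some date on,
$$\tau(t)\downarrow0,\qquad m(t)\le m(t+1)\le m(t)+1,\qquad \frac{m(t)\tau(t)^d}{\log t}\to\infty .$$
The middle condition says that memory grows but a forgotten case is never recalled.

**Lemma 3.1.** *Fix a kernel rule and a compact $D\subset\Theta$. There is a constant $C$ such that the following hold almost surely, along the periods with $\theta_t\in D$.*

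*(a) Eventually, all weight is on periods in the window with $|\xi_{ts}|<1$, and each weight is at most $C/(m(t)\tau(t)^d)$. In particular, $b(t)\le\tau(t)$ and $v(t)\le C/(m(t)\tau(t)^d)$.*

*(b) For every real $y$, the weight of $\{s:\nu\cdot\xi_{ts}\le y\}$ is at least $G(y)-o(1)$, uniformly over unit vectors $\nu$.*

*(c) For every $\eta\in(0,1)$, the weight of the oldest $\lfloor\eta m(t)\rfloor$ periods of the window tends to $\eta$.*

*Proof.* See the appendix. □

### 3.1 Long-run Characterization

We distinguish two kinds of long-run behavior.

A pair of rules *preserves conventions* if the following holds whenever a profile $a^*$ is a strict equilibrium throughout an open set $O\subseteq\Theta$, and $Q\subset O$ is compact. Almost surely, for all sufficiently large $T$, if $a^*$ is played in every period $t\le T$ with $\theta_t\in O$, then it is played in every later period with $\theta_t\in Q$. In particular, the probability that the convention is ever broken on $Q$ tends to zero with its age $T$.

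A pair of rules *selects* $a^*$ on an open set $O$ if for each compact $Q\subset O$, almost surely and whatever the initial phase, $a^*$ is played in all but finitely many periods with $\theta_t\in Q$.

For $p_1,p_2\in(0,1)$, call $a^*$ *$(p_1,p_2)$-dominant* at $\theta$ if each $a_i^*$ is the unique best reply to every belief that gives $a_j^*$ probability at least $p_i$. We call $a^*$ *risk dominant* if this holds for some $p_1+p_2<1$. In $2\times2$ coordination games, this is the usual notion.

An *anchored region* for $a^*$ is a connected open subset of $\Theta$ containing a state at which $a_i^*$ is strictly dominant for at least one player $i$. A pair of rules *generates contagion* if it selects each profile on every anchored region throughout which that profile is $(\frac12,\frac12)$-dominant.

In the example, rules that generate contagion select $(I,I)$ above $1/2$ and $(NI,NI)$ below it. Rules that preserve conventions can sustain either equilibrium on any compact subset of $(0,1)$, and can sustain different equilibria on disjoint compact subsets.

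The main result allows the players to differ in accuracy.

**Theorem 3.1.** *Let $\sigma=0$, let $r_1\ge r_2$ be rates, and put*
$$S=\sum_t r_1(t)\,r_2(t)^{d+2}.$$

*1. If $S<\infty$, every pair of similarity rules with errors $O(r_1)$ and $O(r_2)$ preserves conventions.*

*2. If $S=\infty$, there is a pair of kernel rules with errors $O(r_1)$ and $O(r_2)$ that generates contagion. These rules do not depend on the payoffs or on $\phi$. If $r_1=r_2$, they select each profile on every anchored region throughout which it is risk dominant.*

The theorem rests on two propositions. The first is a speed limit. Since the weights and the games are arbitrary, there need be no threshold whose motion we could follow. We instead trace each departure from a convention back to an earlier departure by the opponent. Accuracy forces the earlier one to be close in the state space, and allows us to choose it far back in time.

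**Proposition 3.1.** *Let $\sigma\ge0$, and let $a^*$ be a strict equilibrium throughout a compact set $D\subset\Theta$. Suppose that almost surely, for all large $t$ with $\theta_t\in D$,*
$$b_i(t)\le\rho_i(t),\qquad v_i(t)\le 1/n_i(t),\qquad i=1,2. \tag{3}$$
*Here $\rho_i$ and $n_i$ are positive deterministic sequences with $n_i(t)/\log t\to\infty$. Assume that, for large $t$, $\rho_1\ge\rho_2$, $\rho_1$ is nonincreasing, and $\mu:=n_2/\rho_2^{\,d}$ is nondecreasing.*

*There is a constant $K$, depending only on $D$, the payoffs, $d$ and $\bar\phi$, such that the following holds almost surely for all large $T$. If $a^*$ is played in every period $t\le T$ with $\theta_t\in D$, then it is played in every period $t>T$ with*
$$\operatorname{dist}(\theta_t,\mathbb R^d\setminus D)>K\left(\rho_1(T)+\sigma+\sum_{s=T+1}^{t}\frac{\rho_1(s)+\sigma}{\mu(s)}\right). \tag{4}$$

*Proof.* Let $\gamma>0$ be a lower bound on the loss from a unilateral deviation from $a^*$ on $D$. Let $\omega_d$ be the volume of the unit ball, and put
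$$\eta=\frac{\gamma}{4(\gamma+2V)},\qquad \kappa=\frac{\eta^{d+2}}{2e\bar\phi\,\omega_d},\qquad \lambda(t)=\frac{\rho_1(t)}{\eta}+2\sigma .$$
Call a period $s<t$ *near* $t$ for player $i$ if $|x_{is}-x_{it}|\le\rho_i(t)/\eta$. This implies $|\theta_s-\theta_t|\le\lambda(t)$. Say that $i$ *deviates* at $t$ if $a_{it}\neq a_i^*$.

*Step 1: a good event.* Let $E_T$ be the event that, for every $t>T$ with $\theta_t\in D$:

- the bounds (3) hold;
- every sum in (2) is smaller than $\gamma/4$ in absolute value;
- at most $\eta^2n_2(t)$ periods $s$ with $T<s<t$ and $t-s\le\kappa\mu(t)$ are near $t$ for player 2.

Signals have a density bounded by $\bar\phi$. Given $x_{2t}$, the number of near periods with $t-s\le\kappa\mu(t)$ is therefore binomial, with mean at most
$$\kappa\mu(t)\,\bar\phi\,\omega_d\left(\rho_2(t)/\eta\right)^d=\eta^2n_2(t)/(2e).$$
By Chernoff's bound, it exceeds $\eta^2n_2(t)$ with probability at most $2^{-\eta^2n_2(t)}$, which is summable. Together with (2) and (3), this shows that almost surely $E_T$ holds for all large $T$. The event does not depend on play. Assume from now on that it holds and that the initial phase is as stated.

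*Step 2: deviations have parents.* Suppose that $i$ deviates at $t>T$ and that $\operatorname{dist}(\theta_t,\mathbb R^d\setminus D)>\lambda(t)$. Call $s$ *bad* if $\theta_s\notin D$ or $j$ deviates at $s$. If the bad periods had weight at most $2\eta$, the estimated advantage of $a_i^*$ over each other action would exceed
$$(1-2\eta)\gamma-4\eta V-\gamma/2=0 .$$
Hence they have weight greater than $2\eta$. By Markov's inequality, the periods that are not near $t$ have weight at most $\eta$. So the near bad periods have weight greater than $\eta$. By the Cauchy–Schwarz inequality, there are more than $\eta^2n_i(t)$ of them.

Every near period has its state in $D$. A near bad period is thus one in which $j$ deviates at a state in $D$, and it must come after $T$. Choose one, and call it the *parent* of the deviation at $t$. If $i=2$, the last part of $E_T$ lets us choose a parent $s$ with $t-s>\kappa\mu(t)$.

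*Step 3: tracing back.* Start from any deviation at $t_0=t>T$ and take successive parents $t_0>t_1>\cdots>T$. The deviating player alternates. The sequence must reach a period $t_L$ with $\operatorname{dist}(\theta_{t_L},\mathbb R^d\setminus D)\le\lambda(t_L)$, where we stop. Then
$$\operatorname{dist}(\theta_t,\mathbb R^d\setminus D)\le\lambda(T)+\sum_{l<L}\lambda(t_l).$$
If $l<L$ and the deviation at $t_l$ is player 2's, then, since $\lambda/\mu$ is nonincreasing,
$$\lambda(t_l)\le\frac{t_l-t_{l+1}}{\kappa\mu(t_l)}\,\lambda(t_l)\le\frac1\kappa\sum_{t_{l+1}<s\le t_l}\frac{\lambda(s)}{\mu(s)} .$$
These ranges of $s$ are disjoint. If the deviation is player 1's and $l<L-1$, then $\lambda(t_l)\le\lambda(t_{l+1})$, and the latter is one of player 2's terms. If it is player 1's and $l=L-1$, then $\lambda(t_l)\le\lambda(T)$. Altogether,
$$\operatorname{dist}(\theta_t,\mathbb R^d\setminus D)\le2\lambda(T)+\frac2\kappa\sum_{s=T+1}^t\frac{\lambda(s)}{\mu(s)} .$$
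Since $\lambda\le(\rho_1+\sigma)/\eta$, the proposition holds with $K=(2/\eta)\max\{1,1/\kappa\}$. □

The second proposition shows that kernel rules complete the contagion whenever the speed limit allows it. Comparisons between bandwidths, or between memories, need only hold for large $t$.

**Proposition 3.2.** *Let the players use kernel rules with $\tau_1\ge\tau_2$, $m_1\le m_2$ and $\sum_t\tau_1(t)/m_2(t)=\infty$. Let $O$ be an anchored region for $a^*$. Suppose that at each state in $O$, the profile $a^*$ is $(p_1,p_2)$-dominant for some pair, which may depend on the state, satisfying*
$$\limsup_{t\to\infty}\left[G^{-1}(p_1)+\frac{\tau_2(t)}{\tau_1(t)}\,G^{-1}(p_2)\right]<0. \tag{5}$$
*Then the rules select $a^*$ on $O$.*

The proof is in the appendix. If her opponent plays $a_j^*$ on a ball, player $i$ is willing to play $a_i^*$ up to a signed distance of about $-\tau_iG^{-1}(p_i)$ beyond it. Condition (5) makes the sum of the two distances positive. The ball then grows by a fixed fraction of $\tau_1$ each time both windows have been renewed.

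*Proof of Theorem 3.1.* For part 1, note that (1) and $S<\infty$ give $\sum_t r_1(t)/t<\infty$. By monotonicity,
$$r_1(t)\sum_{\sqrt t\le s\le t}\frac1s\le\sum_{s\ge\sqrt t}\frac{r_1(s)}s\longrightarrow0,$$
so $r_1(t)\log t\to0$. Given $Q\subset O$, let $D\subset O$ be a closed $\delta$-neighborhood of $Q$. For a suitable $C$, Proposition 3.1 applies with $\rho_i=Cr_i$ and $n_i=(Cr_i)^{-2}$. The right side of (4) is at most
$$K\Big(Cr_1(T)+C^{d+3}\sum_{s>T}r_1(s)r_2(s)^{d+2}\Big),$$
which is less than $\delta$ for large $T$.

For part 2, first replace each $r_i(t)$ by $\min\{r_i(t),1/\log(t+1)\}$. The new sequences are still ordered rates, and we claim that their series still diverges. This is clear if $r_1$ is changed at only finitely many dates. Otherwise the new $r_1(t)$ equals $1/\log(t+1)$ for infinitely many $t$. For such $t$, by (1), the terms with $\sqrt t\le s\le t$ add up to at least a constant times $\sum_{\sqrt t\le s\le t}1/(s\log(t+1))$. This tends to $1/2$, proving the claim.

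By (1), we can choose $c>0$ so that $M(t):=c\,r_2(t)^{-(d+2)}\le t/4$ for all $t$. Give player $i$ the bandwidth $\tau_i=r_i$, and give both players the memory
$$m(t)=\Big\lceil\max_{s\ge t}\big(M(s)-(s-t)\big)\Big\rceil .$$
Each term in the maximum is at most $t-3s/4$. Hence $m(t)\le\lceil t/4\rceil\le t-1$ for $t\ge2$, and the terms with $s>2t$ are negative. Since $M$ is nondecreasing, it follows that
$$M(t)\le m(t)\le\lceil M(2t)\rceil,\qquad m(t)\le m(t+1)\le m(t)+1 .$$
Moreover, $m\tau_i^d\ge c\,r_i^{-2}\ge c\log^2(t+1)$. These are therefore kernel rules, and by Lemma 3.1(a) their errors are $O(r_i)$.

The ratio $\tau_1(t)/m(t)$ is at least a constant times $r_1(2t)r_2(2t)^{d+2}$. Its sum diverges because the terms of $S$ are nonincreasing, so Proposition 3.2 applies. A $(\frac12,\frac12)$-dominant profile is $(p,p)$-dominant for some $p<\frac12$, and then (5) holds. If $r_1=r_2$, condition (5) is equivalent to $p_1+p_2<1$. □

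## 4 Selection, Persistence and General Rules

### 4.1 Bandwidth and Memory

Theorem 3.1 does not say that every inaccurate rule generates contagion. For kernel rules, there is an exact test.

**Corollary 4.1.** *Kernel rules with $\tau_1\ge\tau_2$ and $m_1\le m_2$ generate contagion if $\sum_t\tau_1(t)/m_2(t)=\infty$, and preserve conventions otherwise.*

*Proof.* In the divergent case, apply Proposition 3.2. In the convergent case, Lemma 3.1(a) lets us apply Proposition 3.1 with $\rho_i=\tau_i$ and $n_i=m_i\tau_i^d/C$. Then $\mu=m_2/C$, and the right side of (4) tends to zero with $T$, uniformly in $t$. □

If players remember everything, as in Steiner and Stewart (2007), the test is whether $\sum_t\tau_1(t)/t$ diverges. Contagion survives a bandwidth of $1/\log t$, but not one of $(\log t)^{-1-\varepsilon}$.

Similarly, if player 2 learns at the optimal rate, the series in Theorem 3.1 becomes $\sum_t r_1(t)/t$. She then blocks contagion against every similarity rule whose error falls like a power of $t$. Against a sufficiently coarse opponent, her accuracy has a different effect.

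**Corollary 4.2.** *In the divergent case of Corollary 4.1, suppose that $\tau_2/\tau_1\to0$. Let $O$ be an anchored region for $a^*$. Suppose that, throughout $O$, $a^*$ is a strict equilibrium and $a_1^*$ is the unique best reply to every belief that gives $a_2^*$ probability at least $\frac12$. Then the rules select $a^*$ on $O$.*

*Proof.* At each state in $O$, the profile is $(p_1,p_2)$-dominant for some $p_1<\frac12$ and $p_2<1$. The left side of (5) equals $G^{-1}(p_1)<0$. □

For instance, let $\Theta=(-V,V)^8$ parametrize the $2\times2$ games, and consider a battle of the sexes with zero payoffs off the diagonal. Player 1's preferred equilibrium meets the payoff conditions of the corollary. It continues to meet them as we raise her payoff from insisting on it, until insisting is dominant. It is therefore selected, however strong the opposite preference of player 2. This happens, for example, when both remember everything, $\tau_1=1/\log t$, and player 2 uses the optimal bandwidth $t^{-1/(d+2)}$.

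### 4.2 Conventions That Arise by Chance

A convention need not be imposed through the initial phase. Call a rule *order-free* if, almost surely, permuting the past states permutes the weights in the same way. Kernel rules with full memory and nearest-neighbor rules are examples.

**Corollary 4.3.** *Let $T=1$ and let there be no payoff shocks. Suppose that both rules are order-free and fall under part 1 of Theorem 3.1 or the convergent case of Corollary 4.1. Let $a^*$ be a strict equilibrium throughout an open set $O$, and strictly dominant for both players on a nonempty open set $O_0$ disjoint from $O$. Then, for each compact $Q\subset O$, with positive probability $a^*$ is played in every period with $\theta_t\in Q$.*

*Proof.* Take a closed $\delta$-neighborhood $D\subset O$ of $Q$, and let $E_N$ be the event in the proof of Proposition 3.1. Choose $N$ so large that the right side of (4), with $N$ in place of $T$, is always below $\delta$, and that
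$$F=E_N\cap\{\theta_s\in O_0\text{ for some }s\le N\}$$
has positive probability. Since the rules are order-free, $F$ is invariant, up to a null set, under permutations of $\theta_1,\dots,\theta_N$. So with probability at least $\Pr(F)/N!$, the event $F$ occurs, $\theta_1\in O_0$, and those of the first $N$ states that lie in $O$ come immediately after $\theta_1$.

By induction, in each of these periods every past case strictly favors $a^*$ for both players, so $a^*$ is played. Proposition 3.1 now applies, with the first $N$ periods as the initial phase. □

In the example, rate-optimal kernel learners with full memory and no payoff shocks thus have a positive chance of never investing at any $\theta\in[0.01,0.99]$.

### 4.3 Small Noise

Private signals can remove multiplicity from the game itself (Carlsson and van Damme 1993). The speed limit shows that efficient learners may take very long to respond to this.

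**Corollary 4.4.** *Let $a^*$ be a strict equilibrium throughout a compact $D\subset\Theta$, let $Q$ be a compact subset of its interior, and fix $C_0>0$. There are $c,\sigma_0>0$ with the following property. Suppose that $0<\sigma<\sigma_0$ and that, almost surely, $\operatorname{err}_i(t)\le C_0t^{-1/(d+2)}$ for both players and all large $t$ with $\theta_t\in D$. Then almost surely, for all large $T$, if $a^*$ is played on $D$ up to period $T$, it is played on $Q$ up to period $Te^{c/\sigma}$.*

*Proof.* Apply Proposition 3.1 with $\rho_i(t)=C_0t^{-1/(d+2)}$ and $n_i=\rho_i^{-2}$, so that $\mu(t)=t/C_0^{d+2}$. As $T\to\infty$, the right side of (4) is at most
$$o(1)+K\sigma+KC_0^{d+2}\,\sigma\log(t/T).$$
For small $c$ and $\sigma_0$, this is below $\operatorname{dist}(Q,\mathbb R^d\setminus D)$ whenever $t\le Te^{c/\sigma}$. □

### 4.4 Arbitrary Learning Rules

Theorem 3.1 does not cover negative weights, or weights chosen in the light of past payoffs. We now drop averaging altogether. Suppose that $\sigma=0$ and that there are no payoff shocks. A *learning rule* is any way of choosing actions. It may be random and may use full knowledge of the games.

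Such a rule need not produce estimates, so accuracy must be defined through choices. A rule has *resolution* $\rho$ if it obeys the following in every period $t>T$. If some past state lies within $\rho(t)$ of $\theta_t$, and a single action was the player's unique best reply in all such past periods, then she chooses that action.

Since neighboring past states are typically about $t^{-1/d}$ apart, this requirement has force for resolutions $t^{-\alpha}$ with $\alpha<1/d$. Within this range, the next result shows that contagion is possible exactly when $\alpha\le1/(d+1)$. One dimension is again lost.

**Theorem 4.1.** *Let $\sigma=0$ and let there be no payoff shocks.*

*1. If $\rho$ is nonincreasing, $t\rho(t)^d/\log t\to\infty$ and $\sum_t\rho(t)^{d+1}<\infty$, then every pair of learning rules with resolution $\rho$ preserves conventions.*

*2. There is a kernel rule that has resolution $\rho$ for every $\rho(t)\ge t^{-1/(d+1)}$, and that generates contagion when both players use it.*

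*Proof.* See the appendix. □

A single contrary case may now cause a deviation, so a parent need not be old. The proof shows instead that the states themselves do not contain any sufficiently fast chain of close neighbors.

## 5 Related Literature

The learning process, the example, and the idea that extrapolation causes contagion are due to Steiner and Stewart (2007, 2008), who also report a related model by Carlsson (2004). They characterize long-run play under a fixed similarity function and then let similarity concentrate. Our results are consistent with their theorems, but show that the order of these limits matters. Beggs (2005) lets similarity concentrate over time for players restricted to threshold strategies, and obtains convergence to an equilibrium. Argenziano and Gilboa (2012) obtain history dependence in a similarity-based model with finitely many games.

The closest earlier result is that of Koh, Li and Uzui (2025). Their agents learn a single fixed fundamental from Gaussian signals, in a binary-action game whose payoffs depend on past play. The risk-dominant action prevails if posterior precision is $O(t^{2-\varepsilon})$, and can fail to prevail if precision grows at least like $t^{2+\varepsilon}$. The insight that fast learning can stop contagion by shrinking its steps appears there. In their model the usual statistical rate lies on the side of selection, whereas here the optimal rate lies on the other side. Our bound also covers every weighting rule, every finite two-player game and any number of dimensions, and Theorem 3.1 settles the boundary case.

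The growth argument behind Proposition 3.2 adapts the contagion arguments of Carlsson and van Damme (1993), Ellison (1993) and Morris (2000) to neighborhoods that shrink over time. The notion of $p$-dominance and the condition $p_1+p_2<1$ come from Morris, Rob and Shin (1995) and Kajii and Morris (1997).

Our similarity rules are the local averaging estimators of Stone (1977). It is familiar in statistics that allowing a regression function to drift amounts to adding time as a regressor (see Vogt 2012). Our environment does not drift, yet contagion obliges players to pay the same price. The path counting in Theorem 4.1 is a standard device for growth models such as that of Richardson (1973). Aldous (2018) studies a nonstrategic process in which random points copy their nearest predecessor and the resulting partition settles down.

## 6 Conclusion

Contagion through learning is compatible with consistent estimation, but among similarity rules it is incompatible with estimation at the optimal rate. Whether history or risk dominance decides the outcome depends on how quickly players narrow their comparisons and how long they remember. With equal accuracy, the boundary is the convergence of $\sum_t r(t)^{d+3}$.

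Some questions remain. We have bounded how far a convention's boundary can move, but have not located where it stops. We have not determined what is selected when no equilibrium satisfies (5). Finally, rules that adapt their weights to noisy payoffs are covered by neither theorem, and we do not claim that the threshold of Theorem 3.1 applies to them.

## A Appendix

*Proof of Lemma 3.1.* Write $m=m(t)$ and $\tau=\tau(t)$. Fix a Borel set $H\subseteq\mathbb R^d$ and $\eta\in(0,1]$. Let $Z_t$ be the sum of $g(\xi_{ts})\mathbf 1_H(\xi_{ts})$ over the oldest $\lfloor\eta m\rfloor$ periods of the window. Given $\theta_t\in D$, the summands are i.i.d., nonnegative and bounded, with mean
$$\tau^d\int_Hg(\xi)\,\phi(\theta_t+\tau\xi)\,d\xi=\tau^d\Big(\phi(\theta_t)\int_Hg+o(1)\Big),$$
uniformly on $D$. Their variance is therefore $O(\tau^d)$.

By Bernstein's inequality, $Z_t$ differs from its conditional mean by more than $\varepsilon m\tau^d$ with probability at most $2\exp(-c_\varepsilon m\tau^d)$, for some $c_\varepsilon>0$. This is summable. Hence, almost surely along the periods with $\theta_t\in D$,
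$$\frac{Z_t}{m\tau^d\phi(\theta_t)}\longrightarrow\eta\int_Hg. \tag{6}$$
We may assume that (6) holds simultaneously for all rational $\eta$, for $H=\mathbb R^d$, and for all half-spaces $\{\nu'\cdot\xi\le y'\}$ with $y'$ rational and $\nu'$ in a countable dense set of unit vectors.

Taking $H=\mathbb R^d$ and $\eta=1$ shows that the normalizing constant of the weights is asymptotic to $m\tau^d\phi(\theta_t)$. This gives (a), since $g$ is bounded, $\phi$ is bounded away from zero on $D$, and $v(t)$ is at most the largest weight. Part (c) follows for rational $\eta$, and then for all $\eta$ by monotonicity.

For (b), take a rational $y'<y$ and a finite $(y-y')$-net of the unit sphere drawn from the dense set. If $|\nu-\nu'|\le y-y'$ and $|\xi|\le1$, then $\nu'\cdot\xi\le y'$ implies $\nu\cdot\xi\le y$. By (6) and the rotational symmetry of $g$, the weight in question is at least $G(y')-o(1)$, uniformly in $\nu$. Now let $y'\uparrow y$. □

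*Proof of Proposition 3.2.* Fix a realization on which Lemma 3.1 and (2) hold for both players and all compact subsets of $\Theta$. By a countable exhaustion of $\Theta$, such realizations have probability one. Fix also the initial phase and the resolution of ties. We write $B(z,R)$ for a closed ball.

Say that $a^*$ *prevails* on a set if it is played in all but finitely many periods whose state lies in that set. Let $P$ be the set of states in $O$ that have a neighborhood on which $a^*$ prevails. This set is open. We show that it is nonempty and relatively closed in $O$. Then $P=O$, and the proposition follows by compactness.

*Step 1: $P$ is nonempty.* Choose $i$ and a ball $B(z,3R)\subset O$ on which $a_i^*$ is strictly dominant. By Lemma 3.1(a) and (2), player $i$ plays $a_i^*$ in all but finitely many periods with states in $B(z,2R)$. The weight that player $j$ gives to the exceptions tends to zero. Since $a^*$ is a strict equilibrium throughout $B(z,3R)$, player $j$ eventually plays $a_j^*$ on $B(z,R)$.

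*Step 2: responses near a ball.* Let $\bar z\in O$ lie in the closure of $P$, and take a pair $(p_1,p_2)$ satisfying (5) for $\bar z$. By continuity, there is $\delta>0$ such that $a^*$ is $(p_1,p_2)$-dominant throughout $D=B(\bar z,4\delta)\subset O$. Choose $z\in P$ with $|z-\bar z|<\delta$, and $R_0\in(0,\delta)$ such that $a^*$ prevails on $B(z,2R_0)$. It suffices to show that $a^*$ prevails on $B(z,2\delta)$.

By (5), we can choose $q_i\in(-1,-G^{-1}(p_i))$ with
$$\liminf_t\,\big(q_1+q_2\,\tau_2(t)/\tau_1(t)\big)>0. \tag{7}$$
Then choose $\eta\in(0,1)$ such that $G(-q_i-\eta)>p_i+2\eta$ for both players.

**Claim.** *The following holds for all large $t$ with $\theta_t\in D$, simultaneously for all $R\ge R_0$. Suppose that $j$ played $a_j^*$ in every period of $i$'s window with state in $B(z,R)$, except possibly among the oldest $\lfloor\eta m_i(t)\rfloor$ periods of the window. If $|\theta_t-z|\le R+q_i\tau_i(t)$, then $i$ plays $a_i^*$ at $t$.*

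To prove the claim, write $\tau=\tau_i(t)$ and $\ell=|\theta_t-z|$. If $\ell\le R_0/2$, then for large $t$ every state with positive weight lies in $B(z,R)$. Otherwise let $\nu=(\theta_t-z)/\ell$. For $|\xi|\le1$,
$$|\theta_t+\tau\xi-z|\le\ell+\tau\,\nu\cdot\xi+\tau^2/R_0 .$$
Once $\tau\le\eta R_0$, the right side is at most $R$ whenever $\nu\cdot\xi\le-q_i-\eta$.

In either case, parts (b) and (c) of Lemma 3.1 show that the periods in which $j$ played $a_j^*$ have weight at least $G(-q_i-\eta)-\eta-o(1)$. This eventually exceeds $p_i$. By (2) and the uniform continuity of payoffs near $D$, player $i$'s estimates are thus within $o(1)$ of her expected payoffs at $\theta_t$ under a belief giving $a_j^*$ probability at least $p_i$. By compactness, the advantage of $a_i^*$ is bounded away from zero over all such beliefs and all states in $D$. This proves the claim.

*Step 3: the ball grows.* Let $k=1$ if $q_1>0$, and $k=2$ otherwise. Let $f$ be the other player. If $k=2$, then (7) implies that $q_2>0$ and that $\tau_2/\tau_1$ is eventually bounded away from zero. In both cases, there is $\varepsilon\in(0,q_k)$ such that for large $t$,
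$$\tau_k(t)\ge\varepsilon\tau_1(t),\qquad q_1\tau_1(t)+q_2\tau_2(t)\ge2\varepsilon\tau_1(t). \tag{8}$$
Put $h(t)=(q_k-\varepsilon)\tau_k(t)$, which is positive and eventually nonincreasing.

Choose $t_0>T$ so large that all the eventual statements above hold from $t_0$ on, that $\tau_1(t_0)\le R_0$, and that $a^*$ is always played on $B(z,2R_0)$ from $t_0$ on. Define
$$t_{n+1}=t_n+\lceil m_2(t_n)/\eta\rceil,\qquad R_{n+1}=\min\{2\delta,\ R_n+\varepsilon\tau_k(t_{n+2})\}.$$

For $t\ge t_{n+1}$, at most $\eta m_i(t)$ periods of $i$'s window precede $t_n$. Indeed, since $t-m_i(t)$ is nondecreasing, there are at most $m_i(t_n)\le m_2(t_n)$ such periods. If there are any, then $m_i(t)>t-t_n\ge m_2(t_n)/\eta$.

We show by induction on $t$ that, for $t_n\le t<t_{n+1}$,
$$\begin{aligned}&f\text{ plays }a_f^*\text{ if }|\theta_t-z|\le R_n,\\ &k\text{ plays }a_k^*\text{ if }|\theta_t-z|\le R_n+h(t).\end{aligned} \tag{9}$$
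All states mentioned in (9) lie in $D$. For $n=0$, the statement holds by the choice of $t_0$. Now let $t_{n+1}\le t<t_{n+2}$, so that $R_{n+1}\le R_n+\varepsilon\tau_k(t)$. By the induction hypothesis, in all periods from $t_n$ to $t-1$, player $f$ played $a_f^*$ on $B(z,R_n)$ and player $k$ played $a_k^*$ on $B(z,R_n+h(t))$.

Apply the claim to player $k$ with $R=R_n$. Her part of (9) follows because
$$R_n+q_k\tau_k(t)=R_n+\varepsilon\tau_k(t)+h(t)\ge R_{n+1}+h(t).$$
Apply it to player $f$ with $R=R_n+h(t)$. Her part follows because, by (8),
$$R_n+h(t)+q_f\tau_f(t)\ge R_n+2\varepsilon\tau_1(t)-\varepsilon\tau_k(t)\ge R_{n+1}.$$
This completes the induction. Finally,
$$\sum_{t_n\le t<t_{n+1}}\frac{\tau_1(t)}{m_2(t)}\le\Big(1+\frac1\eta\Big)\tau_1(t_n).$$
Hence $\sum_n\tau_1(t_n)=\infty$, and by (8) also $\sum_n\tau_k(t_n)=\infty$. So $R_n=2\delta$ for all large $n$, and $a^*$ prevails on $B(z,2\delta)$. □

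*Proof of Theorem 4.1.* For part 1, fix $a^*$, $O$ and $Q$, and let $D\subset O$ be a closed $\delta$-neighborhood of $Q$. Since $\rho(t)\to0$, for large $t$ the probability that $\theta_t\in D$ and no past state lies within $\rho(t)$ is at most $\exp(-c(t-1)\rho(t)^d)$, for some $c>0$. Almost surely, this happens only finitely often.

Next, let $\pi_k=\bar\phi\,\omega_d\,\rho(2^k)^d$ and $\ell_k=\lceil2e\,2^k\pi_k\rceil$. Consider decreasing sequences of $\ell_k+1$ periods in the block $[2^k,2^{k+1})$ whose successive states are within $\rho(2^k)$ of each other. Their expected number is at most
$$\binom{2^k}{\ell_k+1}\pi_k^{\ell_k}\le2^k\left(\frac{e\,2^k\pi_k}{\ell_k}\right)^{\ell_k}\le2^{k-\ell_k}.$$
By assumption $\ell_k/k\to\infty$, so almost surely no such sequence exists for large $k$.

Take $T$ so large that both conclusions hold from period $2^{\lfloor\log_2T\rfloor}$ on, and suppose that $a^*$ is played on $O$ up to period $T$. Suppose that player $i$ deviates from $a_i^*$ at some $t>T$ with $\operatorname{dist}(\theta_t,\mathbb R^d\setminus D)>\rho(t)$. There are past states within $\rho(t)$, and all of them lie in $D$. By the definition of resolution, the opponent must have deviated at one of them, necessarily after period $T$.

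Starting from any deviation at $t>T$, we therefore obtain periods $t=t_0>\cdots>t_L>T$ with
$$|\theta_{t_l}-\theta_{t_{l+1}}|\le\rho(t_l)\ \text{ for }l<L,\qquad\operatorname{dist}(\theta_{t_L},\mathbb R^d\setminus D)\le\rho(t_L).$$
At most $\ell_k$ of these periods lie in the $k$th block. Thus
$$\operatorname{dist}(\theta_t,\mathbb R^d\setminus D)\le\sum_{k\ge\lfloor\log_2T\rfloor}\ell_k\,\rho(2^k).$$
The terms are $O(2^k\rho(2^k)^{d+1})$, so the series converges by Cauchy's condensation test. For large $T$ its tail is below $\delta$, and hence $\theta_t\notin Q$.

For part 2, take $\tau(t)=t^{-1/(d+1)}$ and, for large $t$,
$$m(t)=\big\lceil t^{d/(d+1)}\log t\,\log\log t\big\rceil .$$
These define a kernel rule. The ratio $\tau(t)/m(t)$ is asymptotic to $1/(t\log t\log\log t)$, whose sum diverges, so the rule generates contagion by Corollary 4.1. If $\rho\ge\tau$ and some past state lies within $\rho(t)$ of $\theta_t$, then all weight is on such states. The rule therefore has resolution $\rho$. □
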